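# Nonconvex Stochastic Frank-Wolfe Methods at the Deterministic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest known first-order Frank-Wolfe methods need $O(\epsilon^{-3})$ stochastic gradients to bring the Frank-Wolfe gap of a nonconvex expectation down to $\epsilon$, and $O(n+\sqrt n\,\epsilon^{-2})$ for a sum of $n$ terms. We show that $\tilde O(\epsilon^{-2})$ gradients suffice in both cases when the gradient noise has finite variance in a reproducing kernel Hilbert space. Up to logarithms, this is the iteration count of the deterministic method, and it is optimal even for linear objectives.

The condition holds, with a dimension-free constant, for linear prediction with any polynomial or entire loss. There our method runs in time $\tilde O(d\epsilon^{-2})$, apart from its linear oracle calls. For every real-analytic loss, such as the sigmoid, the exponent falls below $3$. Without knowledge of the kernel we obtain $\tilde O(\epsilon^{-5/2})$ gradients. We also prove a converse: for every noise covariance, our gradient estimator with the best kernel is minimax optimal up to a squared logarithm.

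## 1 Introduction

Consider the problem

$$\min_{x\in\Omega}F(x),\qquad F(x)=\mathbb E_z[f(x,z)]\ \ \text{(stochastic)}\quad\text{or}\quad F(x)=\frac1n\sum_{i=1}^nf_i(x)\ \ \text{(finite-sum)},\tag{1}$$

where $\Omega\subset\mathbb R^d$ is compact and convex, and $F$ is smooth but not necessarily convex. Frank-Wolfe (FW) methods access $\Omega$ only through linear optimization, which is often much cheaper than projection. With exact gradients, they find an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations (Lacoste-Julien, 2016). The question is how much more one must pay when gradients are sampled.

Reddi et al. (2016) began the study of this question and proved the bound $O(\epsilon^{-4})$ for minibatch FW. For a method that keeps a table of past gradients, they stated the rates $O(\epsilon^{-8/3})$, $O(n+n^{1/3}\epsilon^{-2})$ and even $O(n^{3/2}+\epsilon^{-2})$. The last of these would make sampling asymptotically free. The proofs of these three rates have gaps (Section 1.1), and later work stopped at $O(\epsilon^{-3})$ and $O(n+\sqrt n\,\epsilon^{-2})$.

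Those later methods use one fact about the noise: it changes little between *nearby* points. In many models on a bounded domain, the noise at *distant* points is also strongly dependent. We show how to use this dependence at no cost in the dimension.

**Main Contributions.** We measure the noise $\nabla f(\cdot,z)-\nabla F$ as a function on $\Omega$, by its variance $\sigma^2$ in the norm of a kernel. Figure 1 lists the resulting rates.

- **An estimator.** With $Q\ge 2T\log_2T$ stochastic gradients, it estimates $\nabla F$ at $T$ adaptively chosen points with mean squared error $O(\sigma^2\log^2T/Q)$. This is nearly what one would get by spending the whole budget on each point (Theorem 1).
- **The optimal rate.** With this estimator, FW needs its deterministic number of gradients *plus* $\tilde O(\sigma^2D^2/\epsilon^2)$, where $D$ is the diameter of $\Omega$ (Corollary 1). The extra term is necessary.
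- **Running time.** A variant performs polylogarithmically many vector operations per iteration on average. It breaks the $\epsilon^{-3}$ barrier for nonconvex linear prediction with analytic losses (Theorems 2 and 4).
- **Unknown kernels.** A second method adapts to all Lipschitz kernels at once and uses $\tilde O(\epsilon^{-5/2})$ gradients (Theorem 3 and Corollary 2).
- **A converse.** The smallest kernel variance determines the minimax cost of gradient estimation, up to logarithms (Theorem 5).

| Algorithm | Noise assumption | Stochastic | Finite-sum |
|---|---|---|---|
| FW | none | – | $n\epsilon^{-2}$ |
| Minibatch FW | bounded variance | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| SPIDER-FW | also mean-squared smooth | $\epsilon^{-3}$ | $n+\sqrt n\,\epsilon^{-2}$ |
| **SpanFW** | unknown Lipschitz kernel | $\epsilon^{-5/2}$ | $n+\sqrt n\,\epsilon^{-3/2}+\epsilon^{-2}$ |
| **LadderFW** | known kernel | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

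Figure 1: Gradient evaluations, up to constants and logarithms. The methods in bold are new. All methods make $O(\epsilon^{-2})$ linear oracle calls.

### 1.1 Related Work

The SPIDER-FW rates are due to Yurtsever et al. (2019) and Shen et al. (2019), who built on Fang et al. (2018). For unconstrained problems, $\epsilon^{-3}$ is optimal under mean-squared smoothness (Arjevani et al., 2023), and no finite order of smoothness improves it (Arjevani et al., 2020). For the FW gap under bounded variance, Buzaglo and Kornowski (2026) show that $\epsilon^{-4}$ is optimal among zero-respecting methods. For linear prediction, $O(\epsilon^{-2})$ *samples* are known to suffice (Foster et al., 2018). We know of no earlier dimension-free running time of order $\epsilon^{-2}$ vector operations without assumptions on the landscape or the data distribution.

We do not rely on the three rates of Reddi et al. (2016) quoted above. The proof of their Theorem 4 bounds $\sum_tc_t$ by a quantity that bounds only a single $c_t$. The proof of their Theorem 5 applies a variance bound for a fixed point to iterates that depend on the sample.

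Our estimator combines several known ideas. Batches of doubling size come from multilevel Monte Carlo for parametric integrals (Heinrich, 2001), and random levels from Rhee and Glynn (2015). Each level learns by the least-mean-squares rule, whose energy inequality is due to Hassibi et al. (1996). The closest construction is that of Gribelyuk et al. (2026), who answer adaptive statistical queries with a hierarchy of sample blocks in which corrections grow rarer toward the top. They reweight samples and use differential privacy to save data, whereas we learn functions of $x$ to save gradient evaluations.

The dyadic scheme in Algorithm 3 follows Zhou et al. (2020) and Asi et al. (2021). SpanFW is an online form of reduced-basis control variates (Boyaval and Lelièvre, 2010), fitted by randomized Kaczmarz steps (Needell, 2010). The kernel of Section 4, and its use with polynomial approximation, come from Shalev-Shwartz et al. (2011). The information matrix in Theorem 5 is that of Schaden and Ullmann (2020).

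## 2 Preliminaries

Throughout, $\nabla F$ is $L$-Lipschitz, $\Omega$ has diameter $D$, and $F(x_0)-\min_\Omega F\le\Delta$. We assume $\mathbb E\nabla f(x,z)=\nabla F(x)$. A finite sum is the case where $z$ is uniform on $[n]$.

**Kernel variance.** Let $K$ be a continuous positive semidefinite kernel on $\Omega$ with $K(x,x)\le1$. Let $H$ be its reproducing kernel Hilbert space, and write $K_x=K(x,\cdot)$. For a vector field $h$ with coordinates $h^1,\dots,h^d\in H$, put $\|h\|_K^2=\sum_i\|h^i\|_H^2$. Then $\|h(x)\|\le\|h\|_K$ for all $x$. Our assumption is

$$\mathbb E\|h_z\|_K^2\le\sigma^2,\qquad\text{where }h_z=\nabla f(\cdot,z)-\nabla F.\tag{2}$$

It concerns only the noise, so $\nabla F$ itself need not have finite norm. Since $h_z$ has mean zero, an average of $m$ independent copies has expected squared norm at most $\sigma^2/m$.

We call $K$ *Lipschitz* if $\|K_x-K_y\|_H\le\|x-y\|/D$ for all $x,y\in\Omega$.

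**Convergence criteria.** The FW gap is $\mathcal G(x)=\max_{v\in\Omega}\langle\nabla F(x),x-v\rangle$. An output is *$\epsilon$-accurate* if its expected gap is at most $\epsilon$.

**Oracle model.** An algorithm may keep a sample $z$ and evaluate $\nabla f(x,z)$ at several points, as in Section 4 of Reddi et al. (2016). Every such evaluation is counted. A linear oracle (LO) call minimizes a linear function over $\Omega$. All costs are expected values, and time means real arithmetic operations outside the LO.

**Estimators.** A *query* $\lambda$ acts on vector fields. It is either an evaluation, $\lambda h=h(x)$, or a difference, $\lambda h=h(x)-h(y)$. Put $K_\lambda=K_x$ or $K_\lambda=K_x-K_y$, respectively. As a linear map, $\lambda$ has norm $\|\lambda\|=\|K_\lambda\|_H$ and adjoint $u\mapsto uK_\lambda$.

An *estimator* receives queries $\lambda_1,\dots,\lambda_N$ in turn and gives answers $y_1,\dots,y_N$. Each query may depend on all stored samples and all earlier randomness. The estimator's *risk* is $\frac1N\sum_t\mathbb E\|y_t-\lambda_t\nabla F\|^2$.

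**Inexact FW.** All our methods share the following outer loop.

> **Algorithm 1:** FW$(x_0,T,\gamma)$, with $0<\gamma\le1$
>
> 1. For $t=0,\dots,T-1$:
>    - Obtain an estimate $g_t$ of $\nabla F(x_t)$.
>    - Let $v_t\in\arg\min_{v\in\Omega}\langle g_t,v\rangle$ and $x_{t+1}=x_t+\gamma(v_t-x_t)$.
> 2. Return $x_a$, where $a$ is uniform on $\{0,\dots,T-1\}$.

**Lemma 1** (after Reddi et al., 2016). *Let $\mathrm{MSE}=\frac1T\sum_t\mathbb E\|g_t-\nabla F(x_t)\|^2$. Then*
$$\mathbb E\,\mathcal G(x_a)\le\frac{\Delta}{\gamma T}+\frac{LD^2\gamma}2+D\sqrt{\mathrm{MSE}}.$$

The estimates may be biased. The proof is recalled in the Appendix.

## 3 Algorithms

### 3.1 Stochastic Setting

#### LadderFW Algorithm

The gradient of a fixed batch of $m$ samples differs from $\nabla F$ by a field of squared norm about $\sigma^2/m$. An online learner can predict this field to accuracy $\delta$ after about $\sigma^2/(m\delta^2)$ corrections. Exact corrections are unavailable, so we take them from a batch of size $2m$, which is corrected in the same way. Each level of this ladder then costs about $\sigma^2/\delta^2$ gradients, regardless of the number of queries.

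> **Algorithm 2:** Ladder$(N,\rho,b,J)$, with $2^J\le N$
>
> 1. Draw $b2^J$ samples. For $0\le j\le J$, let $F_j$ be the average of the first $b2^j$ losses, and let $w_j$ be the zero vector field.
> 2. On receiving a query $\lambda$:
>    - Draw a fresh $\ell\in\{0,\dots,J\}$ with $\Pr(\ell\ge j)=\pi_j:=2^{J-j}/N$ for $1\le j\le J$.
>    - Compute $y^j=\lambda(\nabla F_j+w_j)$ for $0\le j\le\ell$.
>    - Update $w_j\leftarrow w_j+\rho^{-2}(y^{j+1}-y^j)K_\lambda$ for $0\le j<\ell$.
>    - Answer $y^0$.

Each $w_j$ is stored as the list of terms that have been added to it.

**Theorem 1.** *Assume (2). On $N$ queries of norm at most $\rho$, Ladder has risk at most*
$$\frac{(2J+1)\rho^2\sigma^2}{b2^J}.$$
*In expectation, it evaluates at most $2b(N+J2^{J-1})$ gradients and stores fewer than $2^J$ terms.*

*Proof.* Let $E_t^j$ be the field $\nabla F_j-\nabla F+w_j$ when query $t$ arrives. Put
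$$e_t^j=\lambda_tE_t^j,\qquad A_j=\sum_{t=1}^N\mathbb E\|e_t^j\|^2.$$
These errors are defined at every level, whether or not the algorithm evaluates that level. Each $\|E_t^j\|_K$ is at most a deterministic multiple of $\sum_i\|E_1^i\|_K$, so all $A_j$ are finite. The risk is $A_0/N$.

Fix $j<J$. If $\ell_t\le j$, then $E_{t+1}^j=E_t^j$. Otherwise, since $y^{j+1}-y^j=e_t^{j+1}-e_t^j$,
$$E_{t+1}^j=E_t^j+\rho^{-2}(e_t^{j+1}-e_t^j)K_{\lambda_t}.$$
In that case Lemma 4 in the Appendix gives
$$\|e_t^j\|^2-\|e_t^{j+1}\|^2\le\rho^2\big(\|E_t^j\|_K^2-\|E_{t+1}^j\|_K^2\big).$$
Summing over $t$ yields, for every outcome,
$$\sum_{t=1}^N\mathbf 1\{\ell_t>j\}\big(\|e_t^j\|^2-\|e_t^{j+1}\|^2\big)\le\rho^2\|\nabla F_j-\nabla F\|_K^2.$$
The level $\ell_t$ is independent of $e_t^j$ and $e_t^{j+1}$. Taking expectations therefore gives $\pi_{j+1}(A_j-A_{j+1})\le\rho^2\sigma^2/(b2^j)$, that is,
$$A_j-A_{j+1}\le\frac{2N\rho^2\sigma^2}{b2^J}.$$
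The field $w_J$ stays zero. Hence $\|e_t^J\|\le\rho\|\nabla F_J-\nabla F\|_K$ and $A_J\le N\rho^2\sigma^2/(b2^J)$. Adding these $J+1$ inequalities proves the risk bound.

The batches are nested, so a query costs at most $2b2^\ell$ gradients. Moreover,
$$\mathbb E\,2^\ell=1+\sum_{j=1}^J2^{j-1}\pi_j=1+\frac{J2^{J-1}}N.$$
Finally, a query adds $\ell$ terms, and $\mathbb E\,\ell=\sum_{j=1}^J\pi_j=(2^J-1)/N$. $\square$

LadderFW is Algorithm 1 in which $g_t$ is the answer of Ladder$(T,1,b,J)$ to the evaluation at $x_t$.

**Corollary 1.** *Assume (2), and let $\epsilon\le\min\{\Delta,LD^2,\sigma D/2\}$. LadderFW finds an $\epsilon$-accurate point with $O(LD^2\Delta/\epsilon^2)$ LO calls and*
$$O\!\left(\frac{LD^2\Delta}{\epsilon^2}+\frac{\sigma^2D^2}{\epsilon^2}\log^2\frac{\sigma D}{\epsilon}\right)$$
*gradient evaluations.*

*Proof.* Take $\gamma=\epsilon/(2LD^2)$. Let $T$ and $M$ be the least powers of two with
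$$T\ge\frac{8LD^2\Delta}{\epsilon^2},\qquad M\ge\frac{4(2\log_2M+1)\sigma^2D^2}{\epsilon^2}.$$
Set $2^J=\min\{T,M\}$ and $b=M/2^J$. By Theorem 1, the three terms in Lemma 1 are at most $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$. The number of gradients is at most $2bT+JM=O(T+M\log M)$. $\square$

For a finite sum, this bound does not involve $n$.

#### FastLadderFW Algorithm

LadderFW reads a long list of stored terms in every iteration. To avoid this, we use the fact that FW takes short steps, and run one estimator for each time scale.

> **Algorithm 3:** DyadicFW$(x_0,S,\mathcal E_0,\dots,\mathcal E_S)$
>
> Run Algorithm 1 with $T=4^S$ and $\gamma=2^{-S}$. At time $t$, let $k\le S$ be the largest integer such that $2^k$ divides $t$.
>
> - If $k=S$, let $g_t$ be the answer of $\mathcal E_S$ to the evaluation at $x_t$.
> - Otherwise, let $g_t$ be $g_{t-2^k}$ plus the answer of $\mathcal E_k$ to the query $h\mapsto h(x_t)-h(x_{t-2^k})$.

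**Lemma 2.** *The estimator $\mathcal E_k$ receives a fixed number $N_k$ of queries, with $2^k\le N_k\le T/2^k$. If $K$ is Lipschitz, these queries have norm at most $2^{k-S}$. If $\mathcal E_k$ has risk $R_k$, then $\mathrm{MSE}\le(S+1)\sum_kR_k$.*

*Proof.* We have $N_k=T/2^{k+1}$ for $k<S$, and $N_S=2^S$. The norm bound follows from $\|x_t-x_{t-2^k}\|\le2^k\gamma D$ and $K(x,x)\le1$.

Unrolling the definition writes $g_t-\nabla F(x_t)$ as a sum of errors of answers, with at most one from each estimator. An answer of $\mathcal E_k$ given at time $\tau$ occurs in this sum exactly when $\tau\le t<\tau+2^k$. Cauchy-Schwarz gives $T\cdot\mathrm{MSE}\le(S+1)\sum_k2^kN_kR_k$. Now use $2^kN_k\le T$. $\square$

FastLadderFW is Algorithm 3 with $\mathcal E_k=\text{Ladder}(N_k,2^{k-S},b2^k,k)$.

**Theorem 2.** *Assume (2) for a Lipschitz kernel. FastLadderFW has $\mathrm{MSE}\le(S+1)^3\sigma^2/(bT)$ and evaluates at most $4(S+1)bT$ gradients. In particular, $b=(S+1)^3$ gives*
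$$\mathbb E\,\mathcal G(x_a)\le\frac{\Delta+LD^2/2+\sigma D}{\sqrt T}.\tag{3}$$
*If a sample, a gradient and a kernel value each take time $O(d)$, the total time is $O(d(S+1)bT)$. For this choice of $b$, that is $O(dT\log^4T)$.*

*Proof.* Theorem 1 gives $R_k\le(2k+1)\sigma^2/(bT)$. Since $\sum_{k=0}^S(2k+1)=(S+1)^2$, Lemma 2 gives the bound on the MSE. Lemma 1 then gives (3).

The number of gradients is at most
$$\sum_{k=0}^S2b2^k(N_k+k2^{k-1})\le2b\Big((S+1)T+\tfrac23ST\Big)\le4(S+1)bT.$$
The estimators draw $\sum_kb4^k\le2bT$ samples. Applying a query to a stored term takes at most four kernel values and $O(d)$ further operations. Estimator $k$ stores fewer than $2^k$ terms in expectation, so this work totals $O(d\sum_k2^kN_k)=O(d(S+1)T)$. $\square$

This method needs no knowledge of $L$, $\Delta$ or $\sigma$.

### 3.2 Finite-sum Setting with an Unknown Kernel

When the kernel is unknown, the dependence between points can be learned from a table of past gradients. Equip $(\mathbb R^d)^n$ with the norm $\|u\|_n^2=\frac1n\sum_i\|u_i\|^2$.

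> **Algorithm 4:** Span$(N,s,b)$, with $1\le s\le N$
>
> 1. Draw a uniform index $I\in[n]$, and let $V=\{0\}\subset(\mathbb R^d)^n$.
> 2. On receiving a query $\lambda$, write $u_i=\lambda\nabla f_i-\lambda\nabla f_I$. These entries are evaluated only when needed.
>    - Let $q=\dim V$. Choose a linear isometry $U:\mathbb R^q\to V$, with blocks $U_i\in\mathbb R^{d\times q}$.
>    - Start from $c=0$ and repeat $\lceil q\ln s\rceil$ times: draw $i$ with probability $\|U_i\|_F^2/(nq)$, and set $c\leftarrow c+U_i^\top(u_i-U_ic)/\|U_i\|_F^2$.
>    - Draw a list $\mathcal B$ of $b$ independent uniform indices. Answer $\lambda\nabla f_I+\frac1n\sum_{i=1}^nU_ic+\frac1b\sum_{i\in\mathcal B}(u_i-U_ic)$.
>    - With probability $s/N$, evaluate all of $u$ and replace $V$ by $V+\mathbb Ru$.

SpanFW is Algorithm 3 with $\mathcal E_k=\text{Span}(N_k,s_k,b_k)$, where
$$s_k=\min\big\{2^k,\lceil T^{3/4}/\sqrt n\,\rceil\big\},\qquad b_k=\big\lceil6(S+1)^24^k/s_k\big\rceil.$$

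**Theorem 3.** *Suppose that a finite sum satisfies (2) for some Lipschitz kernel. Then SpanFW has $\mathrm{MSE}\le\sigma^2/T$, satisfies (3), and evaluates*
$$O\big((n+\sqrt n\,T^{3/4}+T)(S+1)^3\big)$$
*gradients.*

*Proof.* We first show that Span has risk at most $6\rho^2\sigma^2/(bs)$ on queries of norm at most $\rho$.

*The fit.* Fix a query. Let $Uc^*$ be the projection of $u$ onto $V$, and let $\delta=\|u-Uc^*\|_n$. If $q\ge1$, apply Lemma 4 with $A=U_i$, $e=c-c^*$, $y=u_i-U_ic^*$ and norm bound $\|U_i\|_F$. Averaging over $i$ shows that one step $c\mapsto c^+$ satisfies
$$\mathbb E\|c^+-c^*\|^2\le(1-1/q)\|c-c^*\|^2+\delta^2/q.$$
After all the steps, $\mathbb E\|c-c^*\|^2\le\|u\|_n^2/s+\delta^2$. This also holds when $q=0$.

Given $c$, the answer is unbiased and has variance at most $\|u-Uc\|_n^2/b$. Since $\|u-Uc\|_n^2=\delta^2+\|c-c^*\|^2$, its mean squared error is at most
$$\frac1b\Big(2\delta^2+\frac{\|u\|_n^2}s\Big).\tag{4}$$

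*The distance to the table.* Define $\Gamma:H\to(\mathbb R^d)^n$ by pairing its argument with each coordinate of each field $h_i-h_I$. Then $u=\Gamma K_\lambda$. The Hilbert-Schmidt norm of $\Gamma$ satisfies
$$\|\Gamma\|_{HS}^2=\frac1n\sum_i\|h_i-h_I\|_K^2,\qquad\mathbb E\|\Gamma\|_{HS}^2\le2\sigma^2,$$
where we used $\sum_ih_i=0$. In particular, $\mathbb E\|u\|_n^2\le2\rho^2\sigma^2$.

Call a query *stored* if its vector $u$ is added to $V$. For a stored query $t$, let $\xi_t$ be the component of $K_{\lambda_t}$ orthogonal to the functions $K_\lambda$ of all earlier stored queries. Then $\Gamma(K_{\lambda_t}-\xi_t)$ already lies in $V$, so $\delta_t\le\|\Gamma\xi_t\|_n$. The $\xi_t$ are orthogonal and have norm at most $\rho$. Hence
$$\sum_{t\text{ stored}}\delta_t^2\le\rho^2\|\Gamma\|_{HS}^2.$$
Query $t$ is stored with probability $s/N$, independently of $\delta_t$. Therefore $\frac1N\sum_t\mathbb E\delta_t^2\le2\rho^2\sigma^2/s$. Averaging (4) over the queries proves the risk bound.

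*Conclusion.* Our parameters give $R_k\le\sigma^2/((S+1)^2T)$. Lemmas 2 and 1 give the bound on the MSE and (3).

Since $\mathbb E\,q\le s$, Span evaluates $O(ns+N(b+s\ln s))$ gradients. At scale $k$ we have
$$ns_k\le n+\sqrt n\,T^{3/4},\qquad N_ks_k\le T,\qquad N_k4^k/s_k\le T+\sqrt n\,T^{3/4}.$$
Summing over the $S+1$ scales gives the stated count. $\square$

Under (2), the reduction from expectations to finite sums proposed by Reddi et al. (2016) is valid.

**Corollary 2.** *Suppose that (2) holds for some Lipschitz kernel, unknown to the algorithm. Then $\tilde O(n+\sqrt n\,\epsilon^{-3/2}+\epsilon^{-2})$ gradients suffice for a finite sum, and $\tilde O(\epsilon^{-5/2})$ suffice in the stochastic setting.*

*Proof.* The first claim is Theorem 3 with $T=\Theta(\epsilon^{-2})$.

For the second, draw $n=T$ samples and run SpanFW on their average $\hat F$. Put $\bar h=\nabla\hat F-\nabla F$. The empirical kernel variance $\frac1n\sum_i\|h_{z_i}-\bar h\|_K^2$ has expectation at most $\sigma^2$. So the mean squared error relative to $\nabla\hat F$ is at most $\sigma^2/T$. Also $\mathbb E\sup_x\|\bar h(x)\|^2\le\mathbb E\|\bar h\|_K^2\le\sigma^2/T$. Thus $\mathrm{MSE}\le4\sigma^2/T$ relative to $\nabla F$, and Lemma 1 applies. The cost is $\tilde O(T^{5/4})$. $\square$

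## 4 Variance Reduction for Analytic Losses

Suppose that $\Omega$ lies in the ball of radius $R$ about the origin. A single kernel, computable in time $O(d)$, covers all the losses in this section:
$$K_R(x,y)=\frac13\Big(1-\frac{\langle x,y\rangle}{4R^2}\Big)^{-1}.$$

**Lemma 3.** *The kernel $K_R$ is Lipschitz, and $K_R(x,x)\le1$ on $\Omega$. A field $h(x)=\sum_{k\ge0}A_kx^{\otimes k}$ satisfies*
$$\|h\|_{K_R}^2\le3\sum_{k\ge0}(2R)^{2k}\|A_k\|_F^2.$$

The proof is in the Appendix. Thus (2) holds whenever the Taylor coefficients of the noise decay fast enough in Frobenius norm. We apply this to linear prediction,
$$f(x,z)=\phi_z(\langle a_z,x\rangle)+r(x),\qquad\|a_z\|\le1,$$
where $r$ is any $L_r$-smooth function. We make no assumption of convexity or of a well-specified model. Drawing a sample and evaluating $\phi_z'$ or $\nabla r$ are assumed to take time $O(d)$.

**Theorem 4.**

*(a) Suppose that each $\phi_z'$ is holomorphic and bounded by $B$ on the disc of radius $2R$ about $0$. Then FastLadderFW finds an $\epsilon$-accurate point with $T$ LO calls in time $O(dT\log^4T)$, where*
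$$T=O\big(1+(\Delta+L_rR^2+BR)^2/\epsilon^2\big).$$

*(b) Suppose that $\phi_z=\phi$ is a fixed known function, real-analytic on $[-R,R]$. Choose $\omega\in(1,4]$ such that $\psi(u)=\phi'(Ru)$ is holomorphic and bounded inside the ellipse with foci $\pm1$ whose semi-axes sum to $\omega$. Then $O(\epsilon^{-2})$ LO calls and time*
$$\tilde O\big(d\,\epsilon^{-3+\log_5\omega}\big)$$
*suffice. The constants depend only on $\phi,\omega,R,L_r$ and $\Delta$.*

*Proof.* (a) Write $\phi_z'(s)=\sum_kc_ks^k$. The field $\phi_z'(\langle a_z,\cdot\rangle)a_z$ has Taylor coefficients with $\|A_k\|_F\le|c_k|$. Parseval's identity gives $\sum_k|c_k|^2(2R)^{2k}\le B^2$. By Lemma 3, this field has squared norm at most $3B^2$.

The noise is this field minus its mean, so (2) holds with $\sigma^2=3B^2$. Cauchy's estimate gives $L\le L_r+B/R$, and $D\le2R$. Now apply Theorem 2.

(b) Let $T=4^S$ and $|\psi|\le B$ in the ellipse. Expand $\psi=\sum_kc_kP_k$ in Chebyshev polynomials. Bernstein's theorem gives $|c_k|\le2B\omega^{-k}$. We have $|P_k|\le1$ and $|P_k'|\le k^2$ on $[-1,1]$. The three-term recurrence gives $|P_k(u)|\le5^k$ for complex $|u|\le2$.

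Let $m\ge1$ be the least integer with $25^m\ge\sqrt T$, and put $p=\sum_{k\le m}c_kP_k$. Then $|p(u)|\le10B(5/\omega)^m$ for $|u|\le2$. On $[-1,1]$, both $\psi-p$ and its derivative are bounded by
$$\eta=2B\sum_{k>m}k^2\omega^{-k}=O(m^2\omega^{-m}).$$
Split the stochastic gradient as
$$\big[\nabla r(x)+p(\langle a_z,x\rangle/R)\,a_z\big]+\big[(\psi-p)(\langle a_z,x\rangle/R)\,a_z\big].$$
Run Algorithm 3, answering each query with the sum of an estimate for each part.

As in (a), the first part satisfies (2) with $\sigma_1^2=300B^2(5/\omega)^{2m}$. Use the estimators of Theorem 2 with $b=\lceil(S+1)^3\sigma_1^2\rceil$. They give mean squared error at most $1/T$, using $\tilde O(T(5/\omega)^{2m})$ evaluations.

For the second part, a query at scale $k$ has value of norm at most $2\eta2^{k-S}$ on every sample. Average it over $\lceil4(S+1)^2\eta^24^k\rceil$ fresh samples. The risk is at most $1/((S+1)^2T)$, so Lemma 2 again gives mean squared error at most $1/T$. This uses $\tilde O(T+\eta^2T^{3/2})$ evaluations.

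Hence $\mathrm{MSE}\le4/T$, and $T=O(\epsilon^{-2})$ suffices by Lemma 1. Each evaluation takes time $O(d+m)$, and $m=O(\log T)$. Finally, $25^m\le25\sqrt T$ and $\omega^{-2m}\le T^{-(\log_5\omega)/2}$. So both counts are $\tilde O(T^{(3-\log_5\omega)/2})$. $\square$

Part (a) covers, for every $R$ and with bounded labels, the quartic loss of phase retrieval, the Welsch loss $1-e^{-(s-y)^2}$, and squared loss with a probit link. For polynomial losses of degree $q$, the Chebyshev bounds above give $B\le5^q\sup_z\max_{[-R,R]}|\phi_z'|$. For fixed degree, the guarantee therefore involves only the usual Lipschitz constant. Part (b) covers the sigmoid, with $\omega=\min\{4,1+\pi/R\}$.

The same argument applies to an entire function $\sum_\alpha c_\alpha u^\alpha$ of several linear forms $u_i=\langle a_i,x\rangle$ with $\|a_i\|\le1$. By Lemma 3 and the triangle inequality, its gradient has norm at most $\sqrt3\sum_\alpha|\alpha||c_\alpha|(2R)^{|\alpha|-1}$, which does not depend on $d$.

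## 5 Lower Bounds

A standard two-point argument shows that the second term of Corollary 1 is necessary, up to its logarithms.

**Proposition 1.** *Fix $\Omega$. Suppose that an algorithm is $\epsilon$-accurate for every linear objective that has $\Delta\le4\epsilon$ and satisfies (2) with kernel $K_R$. Then on one of these objectives it uses at least $\sigma^2D^2/(192\epsilon^2)$ samples in expectation.*

*Proof.* Let $u$ be a unit vector along a diameter of $\Omega$, and put $m=4\epsilon/D$. Take $f(x,z)=z\langle u,x\rangle$ with $z\sim\mathcal N(\pm m,\sigma^2/3)$. Lemma 3 gives (2).

The gaps of the two objectives sum to $4\epsilon$ at every point. Accuracy on both therefore forces the two output laws to have total variation distance at least $1/2$. With $Q$ samples in expectation, their Kullback-Leibler divergence is at most $6m^2Q/\sigma^2$. Pinsker's inequality gives $1/4\le3m^2Q/\sigma^2$. $\square$

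We next show that no variance reduction scheme can replace the kernel variance by a substantially smaller function of the noise covariance. Let $X\subset\Omega$ be finite, and suppose that
$$C(x,y)=\mathbb E\langle h_z(x),h_z(y)\rangle,\qquad x,y\in X,$$
is positive definite. For a positive definite kernel $K$ on $X$, the kernel variance equals $\operatorname{tr}(CK^{-1})$. Its best value is
$$\sigma_*^2=\inf\big\{\operatorname{tr}(CK^{-1}):K\succ0,\ K(x,x)\le1\text{ for all }x\in X\big\}.$$

Consider estimators that know $C$, receive $T$ evaluation queries in $X$, and evaluate at most $Q$ stochastic gradients in expectation, at points of $X$. They may choose points and reuse samples adaptively. Let $\mathcal R$ be their minimax risk over all mean fields, query sequences, and noise laws with covariance $C$. Every vector field on a finite set is the restriction of a smooth gradient, so the mean field is unrestricted.

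**Theorem 5.** *For every such $C$, every $T\ge2|X|$ and every $Q\ge2T\log_2T$,*
$$\frac{\sigma_*^2}{2Q}\le\mathcal R\le O\Big(\frac{\sigma_*^2\log^2T}{Q}\Big).$$

*Proof.* For the upper bound, apply Theorem 1 on $X$ with a nearly optimal kernel. Take $J=\lfloor\log_2T\rfloor$ and $b=\lfloor Q/(T(1+J/2))\rfloor\ge1$. An evaluation query uses only one point, so the cost is at most $bT(1+J/2)\le Q$.

For the lower bound, let $\mathcal K=\{K\succ0:\operatorname{tr}(CK^{-1})\le1\}$, which is convex. Rescaling shows that $\sigma_*^2=\inf_{K\in\mathcal K}\max_xK(x,x)$. By the minimax theorem, some probability vector $\mu$ on $X$ satisfies $\sum_x\mu_xK(x,x)\ge\sigma_*^2$ for all $K\in\mathcal K$. Rescaling again gives
$$\sum_x\mu_xK(x,x)\ge\frac{\sigma_*^2}{\operatorname{tr}(CK^{-1})}\qquad\text{for all }K\succ0.\tag{5}$$
Fix a query sequence that contains each $x$ at least $\lceil T\mu_x/2\rceil$ times. Such a sequence exists because $T\ge2|X|$.

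Let sample $i$ have gradient $(\theta(x)+\zeta_i(x))u$ at $x$. Here $u$ is a fixed unit vector, and the $\zeta_i\sim\mathcal N(0,C)$ are independent. Give $\theta$ the prior $\mathcal N(0,\tau^2I)$, and let the estimator postpone all its answers until the end.

Let $X_i$ be the set of points at which sample $i$ was evaluated. Adaptive choices contribute only factors independent of $\theta$ to the likelihood. So the posterior is Gaussian, with precision matrix
$$\Pi=\tau^{-2}I+\sum_i(C_{X_i,X_i})^{-1},$$
where each inverse is padded with zeros. It follows that
$$\operatorname{tr}(C\Pi)=\tau^{-2}\operatorname{tr}C+\sum_i|X_i|,\qquad\text{and}\qquad\mathbb E\sum_i|X_i|\le Q.$$
An answer at $x$ has posterior squared error at least $\Pi^{-1}(x,x)$. By (5) with $K=\Pi^{-1}$ and Jensen's inequality, the Bayes risk is at least
$$\frac12\,\mathbb E\sum_x\mu_x\Pi^{-1}(x,x)\ge\frac{\sigma_*^2}{2(\tau^{-2}\operatorname{tr}C+Q)}.$$
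Let $\tau\to\infty$. $\square$

## 6 Discussion

Reddi et al. (2016) asked whether their table-based method has a real advantage over the epoch-based one. Our results show what a long memory can achieve. Under (2), it makes the costs of optimization and estimation add, whereas in minibatch FW they multiply.

The results have limits. Assumption (2) is stronger than bounded variance, and we do not improve the worst-case rates under smoothness alone. For losses that are not polynomials, the constant $B$ in Theorem 4 can grow rapidly with $R$; for the Welsch loss it is $e^{\Theta(R^2)}$. Theorem 5 concerns gradient estimation, so it does not exclude a faster optimization method on a particular instance.

Two exponents remain open. We do not know whether $5/2$ is optimal when the kernel is unknown. We also do not know whether the sigmoid loss admits running time $\tilde O(d\epsilon^{-2})$ for every fixed radius.

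# Appendix

*Proof of Lemma 1.* Let $\hat v_t$ attain the maximum in $\mathcal G(x_t)$. Since $\langle g_t,v_t-\hat v_t\rangle\le0$,
$$\langle\nabla F(x_t),v_t-x_t\rangle\le-\mathcal G(x_t)+D\|g_t-\nabla F(x_t)\|.$$
Smoothness then gives
$$\gamma\,\mathcal G(x_t)\le F(x_t)-F(x_{t+1})+\gamma D\|g_t-\nabla F(x_t)\|+LD^2\gamma^2/2.$$
Sum over $t$, divide by $\gamma T$, take expectations, and apply Jensen's inequality. $\square$

*Proof of Lemma 3.* The geometric series shows that $K_R(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where
$$\Phi(x)=3^{-1/2}\Big(\big(x/(2R)\big)^{\otimes k}\Big)_{k\ge0}.$$
A function $\langle\theta,\Phi(\cdot)\rangle$ has norm at most $\|\theta\|$ in $H$. Applying this to each coordinate of $h$ proves the norm bound. Also $K_R(x,x)\le4/9$.

Replacing one tensor factor at a time gives $\|x^{\otimes k}-y^{\otimes k}\|\le kR^{k-1}\|x-y\|$. Since $\sum_kk^24^{-k}=20/27$ and $D\le2R$,
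$$\|\Phi(x)-\Phi(y)\|^2\le\frac{20}{81}\cdot\frac{\|x-y\|^2}{R^2}\le\frac{\|x-y\|^2}{D^2}.\qquad\square$$

The last lemma is the energy inequality for the least-mean-squares rule (Hassibi et al., 1996).

**Lemma 4.** *Let $A$ be a linear map between Hilbert spaces with $\|A\|\le\rho$, and let $e^+=e+\rho^{-2}A^*(y-Ae)$. Then*
$$\rho^2\|e^+\|^2\le\rho^2\|e\|^2-\|Ae\|^2+\|y\|^2.$$

*Proof.* Expanding the square and using $\|A^*\|\le\rho$ gives
$$\rho^2\|e^+\|^2\le\rho^2\|e\|^2+2\langle Ae,y-Ae\rangle+\|y-Ae\|^2.$$
The last two terms sum to $\|y\|^2-\|Ae\|^2$. $\square$
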